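\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\rar}{\rightarrow}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\mn}{\mathcal{N}}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\my}{\mathcal{Y}}
\newcommand{\cl}[1]{\overline{#1}}
\newenvironment{named}[1]{\par\medskip\noindent{\it #1}\par\noindent\ignorespaces}{\par\medskip}

\title{\bf The Price of Splitting\\ Nondisjunctive Infinitary Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting theorem for infinitary formulas does not apply to two modules
that define auxiliary atoms by mutual positive recursion. Nondisjunctive
modules of this kind can be rewritten, each keeping its own input atoms, so
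that the theorem applies. We determine how many atoms the new nondisjunctive
modules must share in the worst case, however large they are allowed to be.
Suppose that the original modules share $\kappa$ atoms. If the rewriting has
to be correct in every context, then the answer is $\Theta(\kappa^2)$ for
finite~$\kappa$ and exactly the successor cardinal~$\kappa^+$ for
infinite~$\kappa$. If it has to be correct only for extensional inputs, then
the answer is $(1+o(1))\kappa\log_2\kappa$ for finite~$\kappa$ and at
most~$\kappa$ for infinite~$\kappa$. Our worst cases have exponentially many
inputs, but in the first setting the usual definition of reachability in the
union of two finite graphs already requires $\kappa^{2-o(1)}$ shared atoms.
\end{abstract}

\section{Introduction}

A splitting theorem describes the stable models of a program in terms of the
stable models of its parts. In the theorem of \citet{lt94}, one part may not
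refer to the atoms defined by the other. \citet{oj08} and \citet{fllp09} allow
references in both directions, as long as no cycle of positive dependencies
passes through both parts. \citet{hl16} carried this idea over to infinitary
formulas, which are used to explain the meaning of aggregates. Their theorem
rests on two distinctions. One is between intensional and extensional atoms.
The other is between separability, which forbids cycles through both parts,
and infinite separability, which also forbids infinite walks that keep
returning to both parts.

Mutual recursion is excluded by all of these theorems. Suppose, for instance,
that each of two modules has its own set of edges on the same $n$ vertices,
and that we want to know what is reachable in their union. Among the rules
we would write are
\begin{equation}\label{eq:intro}
\texttt{r1(Y) :- r2(X), e1(X,Y).}\qquad
\texttt{r2(Y) :- r1(X), e2(X,Y).}
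\end{equation}
The modules cannot be split. There is a familiar repair: give \texttt{r1}
and~\texttt{r2} a second argument that counts the steps of the derivation. But
the number of atoms shared by the modules then grows from $2n$ to the order
of~$n^2$. That number measures the usefulness of splitting, because the shared
atoms are all that one module needs to know about the other. Can the
hypothesis of the splitting theorem be achieved more cheaply?

In this paper, we answer that question for nondisjunctive programs, finite or
infinitary, in which recursion goes through auxiliary atoms. The new modules
must also be nondisjunctive, and neither may read the inputs of the other.
They may be of any size and use negation, choice rules, constraints and
internal recursion. We count only the atoms that they share. Let $\kappa$ be
the number shared by the original modules.

Our main theorem is about rewritings that preserve the visible parts of stable
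models in every context. It says that, in the worst case, counting steps
cannot be improved upon. For finite~$\kappa$ the price is $\Theta(\kappa^2)$,
and it has to be paid even if we only want every strongly connected component
that meets both modules to contain at most $\kappa/4$ shared atoms. For
infinite~$\kappa$ the price is exactly~$\kappa^+$. Thus two modules with a
countable interface may be impossible to split through a countable interface.
The programs that give these lower bounds have exponentially many inputs. We
show also that reachability, as in~\eqref{eq:intro}, requires $n^{2-o(1)}$
shared atoms.

Both distinctions drawn by Harrison and Lifschitz affect the price. If the
inputs are extensional, then it drops to $(1+o(1))\kappa\log_2\kappa$ in the
finite case and to at most~$\kappa$ in the infinite case. And for
infinite~$\kappa$, separability can be achieved in every context with $\kappa$
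shared atoms. The jump to~$\kappa^+$ is due entirely to infinite walks.

Later work on splitting has refined the graph condition \citep{fl23,fls26},
and \citet{ji15} use new atoms to split a finite program along an arbitrary
set. Our upper bounds adapt two known constructions: unfolding a program into
stages \citep{deutch14,ehk21} and guessing a level numbering \citep{jan06}.
The closest earlier lower bound that we know is due to \citet{hecher22}. He
showed, assuming the exponential time hypothesis, that efficient translations
of normal programs into propositional logic must increase treewidth from~$k$
to about $k\log k$. Our theorem on extensional inputs is an unconditional
counterpart of that result for two modules, proved by the standard fooling set
method \citep{kn97}. The bounds $\kappa^2$ and~$\kappa^+$ require different
arguments, since they are false for extensional inputs.

\section{Review: Infinitary Programs and Splitting}\label{sec:review}

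The definitions of formulas and stable models below are those of \citet{tru12}
and \citet{hl16}. We assume the axiom of choice. Logarithms are to base~2.

{\it Formulas} are built from atoms using implication and the conjunctions
$\mathcal H^\land$ and disjunctions $\mathcal H^\lor$ of arbitrary
sets~$\mathcal H$ of formulas, with finite depth of nesting. We write $\bot$
for $\emptyset^\lor$ and $\neg F$ for $F\rar\bot$. An {\it interpretation} is
a set of atoms, and satisfaction is classical. The {\it reduct} $F^I$ is
obtained from~$F$ by putting~$\bot$ in place of the atoms and implications
that~$I$ does not satisfy. For a set~$\ma$ of atoms, $I$ is an
{\it $\ma$-stable model} of~$F$ if it is minimal among the models of~$F^I$
that agree with~$I$ outside~$\ma$. The atoms outside~$\ma$ are called
{\it extensional}. If there are none, then $I$ is a {\it stable model}.

A {\it rule} is a formula
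\begin{equation}\label{eq:rule}
C^\land\land\neg H\rar q,
\end{equation}
where $C$ is a set of atoms (the {\it positive body}), $H$ is any formula, and
$q$ is an atom (the {\it head}) or~$\bot$. In the last case the rule is a
{\it constraint}. A {\it program} is a conjunction of rules. Normal rules and
choice rules $\neg\neg q\rar q$ can be written in this form. If $q$ is an atom
and $H$ is~$\bot$, then the rule is {\it positive}, and we write it as
$C^\land\rar q$.

For a program~$P$ consisting of positive rules, $\Cn(P,X)$ is the least
superset of~$X$ closed under these rules. For any program~$\Pi$, let $\Pi_I$
consist of the rules $C^\land\rar q$ such that \eqref{eq:rule} is a rule
of~$\Pi$, $q$ is an atom, and $I\not\models H$. The reduct of a formula that
$I$ does not satisfy is equivalent to~$\bot$. Hence, if $I\models\Pi$, then a
subset of~$I$ satisfies~$\Pi^I$ iff it is closed under~$\Pi_I$. It follows that
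\begin{equation}\label{eq:stable}
I\text{ is an $\ma$-stable model of }\Pi\quad\text{iff}\quad
I\models\Pi\text{ and }I=\Cn(\Pi_I,I\setminus\ma).
\end{equation}

The vertices of the {\it dependency graph} of a program are its heads. There
is an edge from~$q$ to~$p$ if $p$ belongs to the positive body of a rule with
head~$q$. A partition $\{\ma_1,\ma_2\}$ of the vertices is {\it separable} if
no strongly connected component meets both parts. It is {\it infinitely
separable} if no infinite walk visits both parts infinitely often. The second
condition implies the first. We will use the following case of the theorem of
\citet{hl16}.

\begin{named}{Infinitary Splitting Theorem}
Let $\Pi_1,\Pi_2$ be programs with disjoint sets of heads $\ma_1,\ma_2$, and
let $\{\ma_1,\ma_2\}$ be infinitely separable on the dependency graph of
$\Pi_1\land\Pi_2$. Then the $\ma_1\cup\ma_2$-stable models of
$\Pi_1\land\Pi_2$ are the interpretations that are $\ma_i$-stable models
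of~$\Pi_i$ for both values of~$i$.
\end{named}

\section{Pairs of Modules}\label{sec:pairs}

From now on, atoms are divided into {\it inputs}, {\it outputs} and
{\it auxiliary} atoms, and the set~$E$ of inputs is divided into two disjoint
parts $E_1,E_2$. New auxiliary atoms may be introduced whenever needed. The
{\it visible part} of an interpretation consists of its inputs and outputs.

A {\it pair}~$\Pi$ consists of two programs $\Pi_1,\Pi_2$, its {\it modules},
such that
\begin{itemize}
\item no atom is a head in both modules,
\item inputs are not heads, and atoms from~$E_i$ occur only in~$\Pi_i$,
\item outputs do not occur in positive bodies.
\end{itemize}
(A recursively defined atom~$p$ can be exported by a rule $p\rar p'$ with an
output~$p'$.) We identify $\Pi$ with $\Pi_1\land\Pi_2$. An atom is
{\it shared} if it occurs in both modules, and the {\it width} of~$\Pi$ is the
number of shared atoms. A pair is {\it positive} if all its rules are. It is
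{\it separable}, or {\it infinitely separable}, if the partition of its heads
between the modules is.

\begin{named}{Example}
Let $V=\{1,\dots,n\}$. Module~$i$ of the pair~$R_n$ contains the rules
$$r_j(u)\land e_i(u,v)\rar r_i(v)\qquad(j\in\{1,2\};\ u,v\in V),$$
and the first module contains also
$$s(v)\rar r_1(v),\qquad r_j(v)\land g(v)\rar t
\qquad(j\in\{1,2\};\ v\in V).$$
The atoms $r_i(v)$ are auxiliary, $t$ is an output, and the rest are inputs.
The output says that a goal vertex is reachable from a start vertex. The width
of~$R_n$ is~$2n$. For $u\neq v$, the interpretation
$\{e_1(u,v),e_2(v,u),r_1(v),r_2(u)\}$ is stable for each module with respect
to its own heads, but not for their conjunction with respect to all heads. So
the conclusion of the splitting theorem fails.
\end{named}

A {\it context} is a formula without auxiliary atoms. A pair~$\Pi'$
{\it replaces}~$\Pi$ if, for every context~$F$, the stable models of
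$F\land\Pi'$ and the stable models of $F\land\Pi$ have the same visible parts.
This is an infinitary form of strong equivalence with projection
\citep{etw05}.

\begin{named}{Example (continued)}
The context $t\rar e_1(u,v)$ says that an edge becomes available once a goal
has been reached. A pair that replaces~$R_n$ must not use that edge to
justify~$t$.
\end{named}

Call an interpretation~$I$ with visible part~$W$ a {\it candidate} for a
pair~$\Pi$ if it satisfies the constraints of~$\Pi$ and
$I=W\cup\Cn(\Pi_I,I\cap E)$. Every candidate satisfies~$\Pi$, because outputs
do not occur in positive bodies.

\begin{lemma}\label{lem:context}
Let $\Pi$ be a pair and $F$ a context. An interpretation~$I$ with visible
part~$W$ is a stable model of $F\land\Pi$ iff $I$ is a candidate for~$\Pi$,
$W\models F$, and no proper subset~$J$ of~$W$ both satisfies~$F^W$ and
contains all outputs from $\Cn(\Pi_I,J\cap E)$.
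\end{lemma}

\begin{proof}
We may assume that $I\models F\land\Pi$, since both sides imply this. A subset
of~$I$ satisfies $(F\land\Pi)^I$ iff it is closed under~$\Pi_I$ and its
visible part satisfies~$F^W$. Inputs are not heads, and outputs do not occur
in positive bodies. Therefore a set $J\subseteq W$ is the visible part of a
closed set iff it contains all outputs from $\Cn(\Pi_I,J\cap E)$. In that case
the least such closed set is $J\cup\Cn(\Pi_I,J\cap E)$, which is a subset
of~$I$. So $I$ is minimal among the models of the reduct with visible part~$W$
iff it is a candidate. The last condition of the lemma says that no subset
of~$I$ with a smaller visible part is a model of the reduct.
\end{proof}

\section{Interface Theorem}\label{sec:main}

\begin{named}{Interface Theorem}
\begin{enumerate}
\item[(i)] Every pair of width~$\kappa$ can be replaced by an infinitely
separable pair of width at most $\kappa^2+2\kappa$ if $\kappa$ is finite, and
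at most~$\kappa^+$ if $\kappa$ is infinite.
\item[(ii)] For every infinite~$\kappa$ there is a positive pair of
width~$\kappa$ such that every infinitely separable pair replacing it has
width at least~$\kappa^+$.
\item[(iii)] For every sufficiently large integer~$n$ there is a finite
positive pair of width~$2n$ such that every separable pair replacing it has
width greater than $n^2/200$. This bound holds, more generally, for every
replacing pair in which each strongly connected component that meets both
modules contains at most $n/2$ shared atoms.
\end{enumerate}
\end{named}

The construction for part~(i) gives, in every context, a 1-1 correspondence
between stable models. Part~(ii) becomes false if the word ``infinitely'' is
dropped:

\begin{prop}\label{prop:separable}
Every pair of infinite width~$\kappa$ can be replaced by a separable pair of
width at most~$\kappa$.
\end{prop}

The pairs in parts (ii) and~(iii) are defined in the same way. Let $n$ be a
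nonzero cardinal, let $K_1,K_2$ be disjoint sets of $n$ auxiliary atoms each,
let $K=K_1\cup K_2$, and let $t$ be an output. Module~$i$ of the
{\it universal pair}~$U_n$ consists of the rules
$$e_{C,q}\land C^\land\rar q$$
for all $C\subseteq K$ and all $q\in K_i$; in the first module $q$ may also
be~$t$. Each atom $e_{C,q}$ is an input of the module in which it occurs. Thus
the inputs select which positive rules over~$K$ are in force. The width
of~$U_n$ is~$2n$.

A hard pair needs many inputs. Indeed, the second module of a positive pair
can always pass copies of its inputs to the first and leave all the work to
it. This gives an infinitely separable replacement of width at most~$|E_2|$.

\section{Proof of the Upper Bounds}\label{sec:upper}

Let $\Pi$ be a pair of width~$\kappa$, let $Z$ be the set of its shared
auxiliary atoms, and let $\Lambda$ be a linearly ordered set of ``stages.'' We
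use new auxiliary atoms $p_\alpha$ and~$p_{<\alpha}$ for $\alpha\in\Lambda$;
all other atoms will be called {\it old}. Module~$i$ of the
pair~$\Pi^\Lambda$ consists of
\begin{itemize}
\item the constraints of~$\Pi_i$;
\item the rules $C_\alpha^\land\land\neg H\rar q_\alpha$ for all other
rules~\eqref{eq:rule} of~$\Pi_i$ and all~$\alpha$, where $C_\alpha$ is
obtained from~$C$ by changing each $p\in Z$ to~$p_{<\alpha}$ and each other
auxiliary atom~$p$ to~$p_\alpha$;
\item the rules $q_\alpha\rar q$ for all heads~$q$ of~$\Pi_i$ and all~$\alpha$;
\item the rules $q_\beta\rar q_{<\alpha}$ for all heads $q\in Z$ of~$\Pi_i$
and all $\beta<\alpha$.
\end{itemize}
A shared atom of~$\Pi^\Lambda$ is either shared in~$\Pi$ or has the form
$p_{<\alpha}$ with $p\in Z$. So the width is at most $\kappa+\kappa|\Lambda|$.

\begin{lemma}\label{lem:stages}
The pair $\Pi^\Lambda$ replaces~$\Pi$ in each of the following cases:
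{\rm(a)} $\kappa$ is finite and $\Lambda=\{0,\dots,\kappa\}$;
{\rm(b)} $\kappa$ is infinite and $\Lambda=\kappa^+$;
{\rm(c)} $\Lambda$ is the set of all integers.
\end{lemma}

\begin{proof}
Take an interpretation~$I$ and a set $X\subseteq E$, and let
$Y=\Cn(\Pi^\Lambda_I,X)$. We claim that the old atoms in~$Y$ are exactly the
elements of $\Cn(\Pi_I,X)$. Erasing subscripts turns each rule
of~$\Pi^\Lambda_I$ into a rule of~$\Pi_I$ or into $q\rar q$, which gives one
inclusion.

For the other inclusion in case~(c), induction on derivations shows that for
every atom~$q$ from $\Cn(\Pi_I,X)\setminus X$, all atoms~$q_\alpha$ belong
to~$Y$, and so do all~$q_{<\alpha}$ if $q\in Z$. In cases (a) and~(b), let
$D_\alpha=\{q:q_\alpha\in Y\}$. There are more stages than elements of~$Z$, so
for some~$\alpha$ every element of $Z\cap D_\alpha$ belongs to an
earlier~$D_\beta$. Then $p_{<\alpha}\in Y$ for all $p\in Z\cap D_\alpha$, and
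consequently $X\cup D_\alpha$ is closed under~$\Pi_I$. This set is contained
in~$Y$, and the claim is proved.

The formulas~$H$ and the constraints contain only old atoms. By the claim, the
map $I\mapsto I\cup\Cn(\Pi^\Lambda_I,I\cap E)$ is a 1-1 correspondence between
the candidates for~$\Pi$ and the candidates for~$\Pi^\Lambda$; its inverse
deletes the new atoms. It preserves visible parts and the outputs derivable
from each set of inputs. By Lemma~\ref{lem:context}, it preserves stability in
every context.
\end{proof}

\begin{proof}[Proof of Part (i) and of Proposition~\ref{prop:separable}]
In the dependency graph of~$\Pi^\Lambda$, no edge enters an old atom, and
stages never increase along edges. An edge from one module to the other ends
in an atom~$p_{<\alpha}$, and every edge leaving that atom decreases the
stage. So $\Pi^\Lambda$ is separable, and it is infinitely separable if
$\Lambda$ is well-ordered. Use cases (a) and~(b) of Lemma~\ref{lem:stages} for
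part~(i), and case~(c) for the proposition.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

We begin by eliminating negation from the replacing pair.

\begin{lemma}\label{lem:positive}
Let $\Pi$ be a positive pair in which $t$ is the only output that occurs, and
assume that $t\in\Cn(\Pi,E)$. If $\Pi'$ replaces~$\Pi$, then there is an
interpretation~$I$ such that, for all $X\subseteq E$,
$$t\in\Cn(\Pi'_I,X)\quad\text{iff}\quad t\in\Cn(\Pi,X).$$
\end{lemma}

\begin{proof}
Let $W=E\cup\{t\}$ and $\mx=\{X\subseteq E:t\in\Cn(\Pi,X)\}$. For a non-empty
family~$\my$ of subsets of~$E$, let $F_\my$ be the context
$$\Bigl(\,\bigvee_{X\in\my}X^\land\Bigr)\land\bigwedge_{e\in E}(t\rar e).$$
The proper subsets of~$W$ that satisfy $F_\my^W$ are the subsets of~$E$ that
include a member of~$\my$. By Lemma~\ref{lem:context}, an interpretation~$I$
with visible part~$W$ is a stable model of $F_\my\land\Pi'$ iff it is a
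candidate for~$\Pi'$ and $t\in\Cn(\Pi'_I,X)$ for all $X\in\my$. In the same
way, $F_\my\land\Pi$ has a stable model with visible part~$W$ iff
$\my\subseteq\mx$.

Taking $\my=\mx$, we get a candidate~$I$ for~$\Pi'$ with visible part~$W$ such
that $t\in\Cn(\Pi'_I,X)$ for all $X\in\mx$. Conversely, if
$t\in\Cn(\Pi'_I,X)$, then $I$ is a stable model of $F_{\{X\}}\land\Pi'$, so
that $X\in\mx$.
\end{proof}

The heads, shared atoms and dependency edges of the positive pair $P=\Pi'_I$
are among those of~$\Pi'$. So $P$ inherits every assumption about~$\Pi'$ made
in parts (ii) and~(iii), other than being a replacement, and it is sufficient
to bound the width of~$P$.

When a pair~$P$ obtained from Lemma~\ref{lem:positive} is fixed, we write
$\cl X$ for $\Cn(P,X)$. The {\it $X$-rank} of an element of~$\cl X$ is the
ordinal step at which it is first derived from~$X$. The {\it messages} of~$P$
are~$t$ and the shared heads. The {\it owner} of a message is the module in
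which it is a head. For messages $m,m'$ we write $m\succ m'$ if they have
different owners and the dependency graph has a walk from~$m$ to~$m'$.

\begin{lemma}\label{lem:transfer}
Let $m$ be a message owned by module~$i$, and let $X,X'$ be sets of inputs
such that $X\cap E_i\subseteq X'$. If $m\in\cl X\setminus\cl{X'}$, then
$\cl X\setminus\cl{X'}$ contains a message~$m'$ of smaller $X$-rank such that
$m\succ m'$.
\end{lemma}

\begin{proof}
Take a rule that derives~$m$ from atoms of smaller $X$-rank. Since
$m\notin\cl{X'}$, one of these atoms does not belong to~$\cl{X'}$. It is not
an input, because $X\cap E_i\subseteq X'$, so it is a head. If it is a head of
the other module, then it is shared, and we take it as~$m'$. Otherwise we
repeat the argument with this atom in place of~$m$. The process terminates
because ranks decrease.
\end{proof}

Now let $P$ be obtained from a pair replacing~$U_n$. We test it on two kinds
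of inputs. For $y\subseteq K$, let
$$X_y=\{e_{C,q}: C\not\subseteq y\text{ or }q\in y\}.$$
These inputs select all rules under which $y$ is closed. A {\it chain} is a
finite or transfinite sequence $(u_\gamma)_{\gamma<\lambda}$ of distinct
elements of~$K$. Writing $C_\gamma$ for $\{u_\beta:\beta<\gamma\}$, we define
the {\it input set of the chain} as
$$\{e_{C_\gamma,u_\gamma}:\gamma<\lambda\}\cup\{e_{C_\lambda,t}\}.$$

\begin{lemma}\label{lem:tests}
Let $X$ be the input set of a chain $(u_\gamma)_{\gamma<\lambda}$, and let
$y\subseteq K$.
\begin{enumerate}
\item[(a)] $t\in\cl X$ and $t\notin\cl{X_y}$.
\item[(b)] If $C_\gamma\subseteq y$, $u_\gamma\notin y$ and
$u_\gamma\notin K_i$, then $X\cap E_i\subseteq X_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) From~$X$, the pair~$U_n$ derives all members of the chain and then~$t$.
The set $X_y\cup y$ is closed under~$U_n$ and does not contain~$t$. It remains
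to apply Lemma~\ref{lem:positive}.
(b) If $\beta<\gamma$ then $u_\beta\in y$, and if $\gamma<\beta\le\lambda$
then $C_\beta\not\subseteq y$. So the only element of~$X$ outside~$X_y$ is
$e_{C_\gamma,u_\gamma}$, and it does not belong to~$E_i$.
\end{proof}

In the infinite case the chain is found by diagonalization. It consists of
names for the messages of~$P$.

\begin{proof}[Proof of Part (ii)]
Suppose that $U_\kappa$ is replaced by an infinitely separable pair of width
at most~$\kappa$, and let $P$ be as above. An infinite sequence
$m\succ m'\succ\cdots$ would give a walk that visits both modules infinitely
often. So we can well-order the messages in such a way that $m\succ m'$
implies $m>m'$. Since there are at most $\kappa$ messages, we can also assign
to them distinct names $m^*\in K$ so that $m^*\notin K_i$ whenever module~$i$
owns~$m$.

Choose messages $m_0,m_1,\dots$ by transfinite recursion. At step~$\gamma$,
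let $C_\gamma=\{m_\beta^*:\beta<\gamma\}$, and let $m_\gamma$ be the least
message outside $\cl{X_{C_\gamma}}$ that has not been chosen before. Stop when
$t$ is chosen. Until then the choice is possible, because $t$ is eligible by
Lemma~\ref{lem:tests}(a). No message is chosen twice, so $t$ is eventually
chosen. Let $X$ be the input set of the chain $(m_\gamma^*)$.

By Lemma~\ref{lem:tests}(a), $\cl X$ contains a chosen message, namely~$t$.
Let $m_\gamma$ be the chosen message in~$\cl X$ that is least in the
well-ordering of messages, and let module~$i$ be its owner. By
Lemma~\ref{lem:tests}(b), $X\cap E_i\subseteq X_{C_\gamma}$. By
Lemma~\ref{lem:transfer}, there is a message $m'<m_\gamma$ in
$\cl X\setminus\cl{X_{C_\gamma}}$. At step~$\gamma$ we preferred $m_\gamma$
to~$m'$, so $m'$ had been chosen before. This contradicts the minimality
of~$m_\gamma$.
\end{proof}

For finite~$n$ this argument gives only a linear bound, since it spends an
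element of~$K$ on every message. The next lemma allows us to deal with $n/2$
messages at the cost of two elements.

\begin{lemma}\label{lem:step}
Let $n$ be finite, let $\mg$ be a family of at least $2^{7n/4+1}$ subsets
of~$K$, and let $\sim$ be an equivalence relation on~$\mg$ with at most
$2^{n/2}$ classes. For each $i\in\{1,2\}$ there is an atom $u\in K_i$ such
that the family
\begin{equation}\label{eq:step}
\{y\in\mg: u\in y,\text{ and }u\notin y'\text{ for some }y'\in\mg
\text{ with }y'\sim y\}
\end{equation}
has at least $|\mg|/64$ members.
\end{lemma}

\begin{proof}
Say that $u\in K_i$ {\it suits}~$y$ if $y$ belongs to~\eqref{eq:step}. This
means that $u$ belongs to~$y$ but not to the intersection of the class of~$y$.
So $y$ is determined by its class, by $y\setminus K_i$, and by the set of
atoms that suit it. The number of subsets of~$K_i$ with at most $n/32$
elements is at most $(32e)^{n/32}\le 2^{n/4}$. Hence at most
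$2^{n/2}\cdot2^n\cdot2^{n/4}\le|\mg|/2$ members of~$\mg$ are suited by $n/32$
atoms or fewer. It follows that there are at least $n|\mg|/64$ pairs $(u,y)$
such that $u$ suits~$y$, and some~$u$ occurs in at least $|\mg|/64$ of them.
\end{proof}

\begin{proof}[Proof of Part (iii)]
Suppose that $U_n$ is replaced by a pair of width at most $n^2/200$ that
satisfies the condition on components, and let $P$ be as above.

Consider the strongly connected components of the relation~$\succ$ on the
finite set of messages. A component with more than one element consists of
shared atoms and lies in a component of the dependency graph that meets both
modules. So each has at most $n/2$ elements. List them so that $\succ$ never
leads to a later one, and group them greedily into consecutive blocks
$M_1,\dots,M_\ell$ of at most $n/2$ messages. Then
\begin{equation}\label{eq:blocks}
m\in M_j\text{ and }m\succ m'\quad\text{imply}\quad
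m'\in M_1\cup\dots\cup M_j.
\end{equation}
Any two adjacent blocks contain together more than $n/2$ messages, so that
$\lfloor\ell/2\rfloor\,n/2\le n^2/200+1$. For large~$n$ it follows that
$\ell\le n/48$.

For $y,y'\subseteq K$, write $y\sim_j y'$ if
$\cl{X_y}\cap M_j=\cl{X_{y'}}\cap M_j$. This relation has at most $2^{n/2}$
classes. We define families $\mg_0\supseteq\dots\supseteq\mg_{2\ell}$ and
atoms $u_0,\dots,u_{2\ell-1}$. The family~$\mg_0$ consists of all subsets
of~$K$. For $\gamma\in\{2j-2,2j-1\}$, apply Lemma~\ref{lem:step} to
$\mg_\gamma$ and~$\sim_j$, with $i=1$ if $\gamma$ is even and $i=2$ if it is
odd. Let $u_\gamma$ be the resulting atom and $\mg_{\gamma+1}$ the
family~\eqref{eq:step}. The lemma is applicable at every step, because for
$\gamma<2\ell$
$$|\mg_\gamma|\ge2^{2n-6\gamma}\ge2^{7n/4+6}.$$
In particular, $\mg_{2\ell}$ is non-empty. Every member of~$\mg_\gamma$
contains $u_0,\dots,u_{\gamma-1}$, and some member does not
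contain~$u_\gamma$. So these atoms form a chain. Let $X$ be its input set.

We will show by induction on~$j$ that
\begin{equation}\label{eq:claim}
\cl X\cap(M_1\cup\dots\cup M_j)\subseteq\cl{X_y}
\qquad\text{for all }y\in\mg_{2j}.
\end{equation}
For $j=0$ there is nothing to prove. Let $j>0$ and $y\in\mg_{2j}$. By the
induction hypothesis, only a message from~$M_j$ can violate the inclusion.
Take such a message~$m$ of least $X$-rank, and let module~$i$ be its owner.
Choose $\gamma\in\{2j-2,2j-1\}$ so that $u_\gamma\notin K_i$. Since
$y\in\mg_{\gamma+1}$, there is a set $y'\in\mg_\gamma$ such that $y'\sim_j y$
and $u_\gamma\notin y'$. Then $m\notin\cl{X_{y'}}$, and
$X\cap E_i\subseteq X_{y'}$ by Lemma~\ref{lem:tests}(b).

By Lemma~\ref{lem:transfer} and~\eqref{eq:blocks}, there is a message~$m'$ of
smaller $X$-rank that belongs to $\cl X\setminus\cl{X_{y'}}$ and to one of
$M_1,\dots,M_j$. The induction hypothesis for~$y'$ shows that $m'\in M_j$.
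Since $y'\sim_j y$, it follows that $m'\notin\cl{X_y}$, contrary to the choice
of~$m$. This proves~\eqref{eq:claim}.

For $j=\ell$, \eqref{eq:claim} shows that $t\in\cl X$ implies $t\in\cl{X_y}$
for $y\in\mg_{2\ell}$. This contradicts Lemma~\ref{lem:tests}(a).
\end{proof}

\section{Extensional Inputs}\label{sec:extensional}

Let $\ma$ be the set of all atoms other than inputs. A pair~$\Pi'$
{\it simulates}~$\Pi$ if their $\ma$-stable models have the same visible
parts. By Proposition~1 of \citet{hl16}, this is the condition in the
definition of replacement for the single context
$\bigwedge_{e\in E}(e\lor\neg e)$.

\begin{named}{Theorem on Extensional Inputs}
Every pair of width~$\kappa$ is simulated by an infinitely separable pair of
width at most $\kappa+\lceil\kappa\log(\kappa+1)\rceil$ if $\kappa$ is finite,
and at most~$\kappa$ if $\kappa$ is infinite. For finite~$n$, every infinitely
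separable pair that simulates~$U_n$ has width at least $2\log n!$.
\end{named}

For $\kappa=2n$, both finite bounds are $(1+o(1))\kappa\log\kappa$.

\begin{proof}
Let $Z$ be the set of shared atoms of~$\Pi$. Let $Z_2$ consist of those that
are heads of~$\Pi_2$, and let $Z_1=Z\setminus Z_2$. A {\it schedule} is a
sequence of subsets~$T_\alpha$ of~$Z$, indexed by ordinals, that starts
with~$\emptyset$, takes unions at limits, and increases strictly until it
reaches a final value~$T_\infty$. There are at most $(\kappa+1)^\kappa$
schedules if $\kappa$ is finite, and at most $(\kappa^+)^\kappa=2^\kappa$
otherwise. Give each schedule one code, which is a truth assignment to
$\lceil\kappa\log(\kappa+1)\rceil$ or to~$\kappa$ new auxiliary atoms,
respectively.

For an interpretation~$I$, write $\Gamma_i(T)$ for
$\Cn((\Pi_i)_I,(I\cap E_i)\cup T)$. Exactly one schedule satisfies
\begin{equation}\label{eq:schedule}
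T_{\alpha+1}\cap Z_i=\Gamma_i(T_\alpha)\cap Z_i\quad\text{for all }\alpha
\end{equation}
for both values of~$i$. For this schedule, $\Cn(\Pi_I,I\cap E)$ agrees with
$\Gamma_i(T_\infty)$ on the atoms of~$\Pi_i$. Consider the following
condition: the new atoms encode a schedule satisfying~\eqref{eq:schedule}
for~$i$, $I\models\Pi_i$, and $I$ agrees with $\Gamma_i(T_\infty)$ on the
atoms of~$\Pi_i$. It depends only on the atoms of~$\Pi_i$ and the new atoms,
so it can be expressed by a formula~$H_i$ in disjunctive normal form over
these atoms.

Let $\Pi'_i$ consist of the constraint $\neg H_i\rar\bot$ and the choice rules
for the heads of~$\Pi_i$, and add to~$\Pi'_1$ the choice rules for the new
atoms. By~\eqref{eq:stable}, the $\ma$-stable models of~$\Pi'$ are the
$\ma$-stable models of~$\Pi$ extended by the codes of their schedules. The
pair~$\Pi'$ has the required width, and its dependency graph has no edges.

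To prove the lower bound, consider the $(n!)^2$ chains that enumerate~$K$,
starting in~$K_1$ and alternating between $K_1$ and~$K_2$. Let $X,X'$ be the
input sets of two of them, and let $\gamma$ be the first position at which
they differ. Let $y$ consist of the first $\gamma+1$ members of the first
chain if $\gamma$ is even, and of the second chain otherwise. Then $y\neq K$,
and $y$ is closed under the rules selected by
$X''=(X\cap E_1)\cup(X'\cap E_2)$. Indeed, the selected rules with
$|C|\le\gamma$ have their heads in~$y$, and the one with $|C|=\gamma+1$ comes
from the other chain, so that $C\neq y$. Thus $t\notin\Cn(U_n,X'')$.

Let $\Pi'$ be an infinitely separable pair that simulates~$U_n$. It has
$\ma$-stable models $I,I'$ with visible parts $X\cup\{t\}$ and $X'\cup\{t\}$.
Suppose that they agree on the shared atoms. Let $J$ agree with~$I$ on~$E_1$
and the atoms of~$\Pi'_1$, agree with~$I'$ on~$E_2$ and the atoms of~$\Pi'_2$,
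and contain nothing else. All three interpretations consist of inputs and
heads, so by~\eqref{eq:stable} their $\ma$-stability is equivalent to
stability with respect to the set of heads. Stability for one module with
respect to its heads depends only on the atoms of that module. By the
Infinitary Splitting Theorem, $J$ is an $\ma$-stable model of~$\Pi'$. But its
visible part is $X''\cup\{t\}$, which is impossible. So the shared atoms admit
at least $(n!)^2$ truth assignments.
\end{proof}

\section{Application: Reachability}\label{sec:reach}

For finite~$n$, the size of~$U_n$ is exponential in~$n$. The pair~$R_n$ from
Section~\ref{sec:pairs} has only $O(n^2)$ short rules, and it is almost as
hard to split.

\begin{named}{Theorem on Reachability}
For every $\varepsilon>0$ and every sufficiently large~$n$, every separable
pair that replaces~$R_n$ has width greater than $n^{2-\varepsilon}$.
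\end{named}

The proof combines Lemmas \ref{lem:positive} and~\ref{lem:transfer} with tools
from the theory of monotone circuits. Paths and cuts serve as test inputs, as
in \citet{kw90}. The pruning step is a form of the approximation method of
\citet{raz85}, close to the version of \citet{ros14}. The choice of~$\sigma$
in Lemma~\ref{lem:thick} is the device used by \citet{alwz21} and
\citet{kz24}.

Fix $\varepsilon<1$, and let
$$w=\lceil8/\varepsilon\rceil,\qquad \eta=n^{-w-3},\qquad d=(\log n)^3.$$
Throughout this section $n$ is large. A random subset~$\rho$ of a finite
set~$\Omega$ is {\it $D$-spread} if
$\Pr(\sigma\subseteq\rho)\le D^{-|\sigma|}$ for every $\sigma\subseteq\Omega$.
We use the following theorem of \citet{fkn21}; see also \citet{pp24}. There is
an absolute constant~$c$ such that, if $\rho$ is $D$-spread, $|\rho|\le n$
always, and $p=c\log n/D\le1$, then a set that contains each element
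of~$\Omega$ independently with probability~$p$ includes a possible value
of~$\rho$ with probability at least~$1/2$.

A {\it pattern} is a partial function from~$V$ to $\{0,1\}$, viewed as a
subset of $V\times\{0,1\}$. By $[\sigma]$ we denote the family of the subsets
of~$V$ whose characteristic functions extend~$\sigma$.

\begin{lemma}\label{lem:spread}
If $\rho$ is a $d$-spread random pattern, then the union of the
families~$[\rho]$ over its possible values contains at least a fraction
$1-\eta$ of the subsets of~$V$.
\end{lemma}

\begin{proof}
Apply the theorem above to $\Omega=V\times\{0,1\}$, and take the union of
$\lceil\log(1/\eta)\rceil$ independent samples. Its density is
$O(1/\log n)\le1/2$. So a uniformly random subset of~$\Omega$ includes a
possible value of~$\rho$ with probability at least $1-\eta$.

Now change the distribution at one vertex~$v$ after another, so that exactly
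one of $(v,0)$, $(v,1)$ is selected, each with probability~$1/2$. Fix the
choices at the other vertices. A pattern never contains both pairs, so there
are three cases. The event may be decided already. It may require one
particular pair, which has probability~$1/2$ before and after the change. Or
it may require at least one of the two, and then its probability grows
from~$3/4$ to~1. So the probability never decreases.
\end{proof}

Let $\mn$ be a family of subsets of~$V$. A pattern~$\sigma$ {\it avoids}~$\mn$
if $[\sigma]\cap\mn=\emptyset$. We say that $\mn$ is {\it thick} if every
pattern~$\sigma$ with $|\sigma|\le w$ and
$|[\sigma]\cap\mn|\le\eta\,|[\sigma]|$ avoids~$\mn$. By $\ms(\mn)$ we denote
the set of the minimal patterns avoiding~$\mn$ that have at most $w$ elements.

\begin{lemma}\label{lem:thick}
Let $\mn$ be thick.
\begin{enumerate}
\item[(a)] $|\ms(\mn)|\le d^w$.
\item[(b)] If $\rho$ is a $D$-spread random pattern and $D\ge d$, then the
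probability that $\rho$ avoids~$\mn$ without including a member of $\ms(\mn)$
is at most $(d/D)^w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be any random pattern that always avoids~$\mn$. Choose a
pattern~$\sigma$ that maximizes $d^{|\sigma|}\Pr(\sigma\subseteq\tau)$.
Comparison with the empty pattern gives
\begin{equation}\label{eq:core}
\Pr(\sigma\subseteq\tau)\ge d^{-|\sigma|}.
\end{equation}
By maximality, $\tau\setminus\sigma$ is $d$-spread conditionally on
$\sigma\subseteq\tau$, and its domain is then disjoint from that of~$\sigma$.
By Lemma~\ref{lem:spread}, $|[\sigma]\cap\mn|\le\eta\,|[\sigma]|$. So if
$|\sigma|\le w$, then $\sigma$ avoids~$\mn$.

(a) If $\ms(\mn)$ is non-empty, let $\tau$ be uniformly distributed on it.
Then $|\sigma|\le w$, so $\sigma$ avoids~$\mn$. By minimality, the only member
of $\ms(\mn)$ that includes~$\sigma$ is $\sigma$ itself, and
\eqref{eq:core} gives $1/|\ms(\mn)|\ge d^{-w}$.

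(b) Suppose that the event has probability $\delta>0$, and let $\tau$ be
$\rho$ conditioned on it. Then $|\sigma|>w$, since otherwise $\sigma$ would
include a member of $\ms(\mn)$. By~\eqref{eq:core},
$d^{-|\sigma|}\le D^{-|\sigma|}/\delta$, so that $\delta\le(d/D)^w$.
\end{proof}

\begin{proof}[Proof of the Theorem on Reachability]
Suppose that $R_n$ is replaced by a separable pair of width at most
$n^{2-\varepsilon}$. Let $P$ be the positive pair given by
Lemma~\ref{lem:positive}, and let $S\le n^{2-\varepsilon}+1$ be the number of
its messages. By separability, $\succ$ has no cycles. Order the messages
linearly so that $m\succ m'$ implies $m>m'$. For $y\subseteq V$, we now put
$$X_y=\{s(v):v\in y\}\cup\{g(v):v\notin y\}\cup
\{e_i(u,v):i\in\{1,2\};\ u\notin y\text{ or }v\in y\}.$$
Then $t\notin\cl{X_y}$.

\smallskip\noindent{\it Pruning.}
Let $\mg$ be initially the family of all subsets of~$V$, and write $\mn_m$ for
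$\{y\in\mg:m\notin\cl{X_y}\}$. As long as there are a message~$m$ and a
pattern~$\sigma$ with $|\sigma|\le w$ and
$0<|[\sigma]\cap\mn_m|\le\eta\,|[\sigma]|$, remove $[\sigma]\cap\mn_m$
from~$\mg$. Each pair $(m,\sigma)$ is used at most once, so the fraction of
sets removed is at most $S(2n+1)^w\eta<2^{-w}$. At the end every~$\mn_m$ is
thick. Also $\ms(\mn_t)$ is empty, because $\mn_t=\mg$. Let $V_m$ be the union
of the domains of the patterns in $\ms(\mn_m)$. By Lemma~\ref{lem:thick}(a),
$|V_m|\le h$, where $h=wd^w$.

\smallskip\noindent{\it Choosing a path.}
Call two vertices {\it linked} if they belong to a common~$V_m$. There are at
most $Sh^2=o(n^2)$ linked pairs, so all but $o(n)$ vertices are linked to at
most $n/10$ others. Call these vertices {\it light}. Let $L$ be the greatest
even integer not exceeding $n^{1-\varepsilon/2}$, and let $k=L/2-1$. Choose
$v_1,\dots,v_L$ successively, each uniformly among the unused light vertices
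that are not linked to its predecessor. There are always at least $n/2$
choices. So any $j$ given positions take given values with probability at most
$(2/n)^j$.

For $0\le j\le L$, let $\rho_j$ be the pattern that maps $v_1,\dots,v_j$ to~1
and $v_{j+1},\dots,v_L$ to~0. It is $D$-spread for
$D=n/(2L)\ge n^{\varepsilon/2}/2$. We can fix the path so that the following
conditions hold.
\begin{enumerate}
\item[(A)] For all $m$ and~$j$, $\rho_j$ avoids~$\mn_m$ iff it includes a
member of $\ms(\mn_m)$.
\item[(B)] There are no messages $m_1<\dots<m_k$ such that
$v_{j+1}\in V_{m_j}$ for all $j\le k$, and none such that
$v_{L-j}\in V_{m_j}$ for all $j\le k$.
\end{enumerate}
Indeed, by Lemma~\ref{lem:thick}(b), condition~(A) fails with probability at
most $S(L+1)(d/D)^w\le n^3(2d)^wn^{-4}=o(1)$. Condition~(B) fails with
probability at most
$$2\binom Sk\Bigl(\frac{2h}n\Bigr)^k\le2\Bigl(\frac{2eSh}{kn}\Bigr)^k=o(1).$$

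Let $x_0=s(v_1)$ and $x_L=g(v_L)$. For $0<j<L$, let $x_j$ be
$e_1(v_j,v_{j+1})$ if $j$ is even and $e_2(v_j,v_{j+1})$ if $j$ is odd. Thus
the inputs $x_0,\dots,x_L$ belong alternately to $E_1$ and~$E_2$. Let $X$ be
the set of these inputs. Then $t\in\cl X$, and
$X\setminus\{x_j\}\subseteq X_y$ for all $y\in[\rho_j]$.

\smallskip\noindent{\it Following the messages.}
For each message $m\in\cl X$, let $B_m$ be the set of all~$j$ such that
$\rho_j$ does not avoid~$\mn_m$. These sets have three properties.
\begin{enumerate}
\item[(1)] $B_t=\{0,\dots,L\}$.
\item[(2)] If $1\le j\le L$ and exactly one of $j-1,j$ belongs to~$B_m$, then
$v_j\in V_m$.
\item[(3)] If $j\in B_m$ and $x_j$ is not an input of the owner of~$m$, then
$j\in B_{m'}$ for some message $m'<m$ in~$\cl X$.
\end{enumerate}
The first two follow from~(A), since $\ms(\mn_t)$ is empty and
$\rho_{j-1},\rho_j$ differ only at~$v_j$. For the third, take
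$y\in[\rho_j]\cap\mn_m$ and apply Lemma~\ref{lem:transfer} to $X$ and~$X_y$.

We go through the messages from~$\cl X$ in increasing order and maintain an
interval $[a,b]$ of integers that is disjoint from all the sets~$B_m$ seen so
far. Initially it is $[1,L-1]$, and we stop when $a\ge b$. Let $m$ be the next
message. By~(3), $B_m\cap[a,b]$ does not contain two consecutive integers. If
it contained a number~$j$ with $a<j<b$, then by~(2) the vertices $v_j$
and~$v_{j+1}$ would be linked, which they are not. So it can contain only the
endpoints. If it contains~$a$, then $v_{a+1}\in V_m$ by~(2), and we
increase~$a$ by~1. If it contains~$b$, then $v_b\in V_m$, and we decrease~$b$
by~1.

By~(1), the process must stop before it reaches~$t$. So the endpoints move at
least $L-2=2k$ times in total, and one of them moves at least $k$ times. The
messages responsible for its first $k$ moves contradict~(B).
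\end{proof}

\section{Conclusion}

Two nondisjunctive modules that are mutually recursive through auxiliary atoms
can always be brought within the scope of the splitting theorem. When the new
modules are nondisjunctive and must be correct in every context, the
worst-case price is a quadratic increase of a finite interface and the passage
to the next cardinal for an infinite one. Extensional inputs lower the price
in both cases. Our lower bounds for arbitrary contexts use the fact that the
reduct of a nondisjunctive program has a least model. They do not cover
rewritings into disjunctive programs or arbitrary formulas. We also do not
know whether reachability requires $\Omega(n^2)$ shared atoms.

\end{document}
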